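# Distributed Primal-Dual Set Cover: Tight Locality for Every Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed primal-dual method for set cover computes an *ε-maximal packing*: a feasible dual solution in which every element lies in a set of load at least 1−ε. This paper determines how the locality of this task depends on the maximum element frequency f. Let Δ be the size of the largest set. For every constant ε∈(0,1) and every f≥2, the round complexity is

$$\Theta\!\left(\frac{\log\Delta}{\log\left(2+\frac{\log\Delta}{f}\right)}\right).$$

The lower bound holds for randomized LOCAL algorithms on networks with at least Δ^{log Δ} nodes, and deterministic anonymous algorithms attain it. In particular, once f≥log Δ, the folklore O(log Δ)-round algorithm is optimal. The O(log(fΔ)/log log(fΔ)) bound stated by Even, Ghaffari and Medina [DISC'18] therefore cannot hold for all f, for any algorithm that computes such a packing.

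We also show that the factor 1/ε in the folklore algorithm is necessary for deterministic algorithms when f, Δ and the network are large enough in terms of ε. Finally, we determine the complexity of computing an independent set that dominates each node with probability 1−δ, for 1/Δ≤δ≤1/32 and large networks. It is given by the formula above with log(1/δ) in place of f.

## 1 Introduction and Related Work

Even, Ghaffari and Medina [9] asked whether the primal-dual schema for set cover can run with *optimal locality*, meaning within the Ω(log Δ/log log Δ) lower bound of Kuhn, Moscibroda and Wattenhofer (KMW) [15]. That bound comes from graphs, where f=2. We ask whether the schema itself becomes less local as the frequency grows, and we answer this up to constant factors.

### 1.1 Background

**Primal-Dual Set Cover.** We view sets as vertices and elements as hyperedges, so f is the rank and Δ is the maximum degree. The schema [6] raises hyperedge variables y(e), keeping the load Σ_{e∋v} y(e) of each vertex at most 1. It stops when every hyperedge has a vertex of load at least 1−ε. We call the resulting y an *ε-maximal packing*. By weak duality, the vertices of load at least 1−ε form an f/(1−ε)-approximate cover. The algorithms of [7, 9, 14] all compute such a packing.

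**Known Bounds.** A folklore algorithm takes O(ε⁻¹ log Δ) rounds for every f [9, Section 1.3]. For f=2 and constant ε, Bar-Yehuda, Censor-Hillel and Schwartzman [5] matched the KMW bound. Ben-Basat, Even, Kawarabayashi and Schwartzman [7] obtained O(log_K Δ+fK log(1/ε)) rounds for any K≥2. To our knowledge, for constant ε no lower bound beyond KMW was known for any f.

### 1.2 Our Results

Below, n is the number of nodes of the network, and logarithms are binary. Put

$$L(\Delta,f)=\frac{\log\Delta}{\log\left(2+\frac{\log\Delta}{f}\right)}.$$

An algorithm is *symmetric* if it is deterministic and uses neither identifiers nor port numbers. This is the model of [9].

► **Theorem 1.** *Fix ε∈(0,1). Let f≥2, let Δ be sufficiently large in terms of ε, and let n≥Δ^{log Δ}. Every randomized LOCAL algorithm that computes an ε-maximal packing with probability at least 1/2 needs Ω(L(Δ,f)) rounds. A symmetric CONGEST algorithm computes one in O(L(Δ,f)) rounds, for every n. The constants depend only on ε.*

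The new part is the lower bound. It shows that primal-dual achieves O(log Δ/log log Δ) rounds exactly when f≤(log Δ)^{1−Ω(1)}. For f≥log Δ the complexity is Θ(log Δ).

The next theorem concerns small ε.

► **Theorem 2.** *Let 0<ε≤1/8, f≥2 and Δ≥ε⁻⁴, and let n be sufficiently large in terms of f, Δ and ε. Computing an ε-maximal packing requires*

*(a) Ω(min{f, ε⁻¹ log Δ}) rounds for symmetric algorithms;*

*(b) Ω(ε⁻¹ log min{f,Δ}) rounds for deterministic LOCAL algorithms, provided that also f≥ε⁻⁴.*

*The constants are absolute.*

Under these hypotheses, the folklore algorithm is optimal in both Δ and ε among symmetric algorithms when f≥ε⁻¹ log Δ. It is optimal among deterministic LOCAL algorithms when f≥Δ^{Ω(1)}. Taking ε=1/(f+1) in (a) also shows that symmetric algorithms cannot avoid the linear dependence on f found in [7, 14].

The algorithm of [9] is a fractional counterpart of Ghaffari's independent set algorithm [10]. Our last result makes the analogy quantitative: frequency f costs as much as failure probability 2^{−Θ(f)}.

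► **Theorem 3.** *Let Δ be sufficiently large, 1/Δ≤δ≤1/32 and n≥Δ^{log Δ}. Consider randomized LOCAL algorithms on graphs of maximum degree at most Δ that always output an independent set, and leave each node undominated with probability at most δ. Their optimal round complexity is Θ(L(Δ, log(1/δ))).*

Again the lower bound is the new part. It proves that the trade-off of Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman [4] is optimal throughout this range of δ.

### 1.3 The Main Related Work and Comparison of Techniques

**The Bound of Even, Ghaffari and Medina.** The algorithm of [9] outputs an ε-maximal packing. For constant ε it is stated to take O(log(fΔ)/log log(fΔ)) rounds for all f, which conflicts with Theorem 1 at f=log Δ.

The discrepancy lies in Claim 14 of [9]. Its proof bounds the number of Type-2 iterations by the growth of Σ_{v∈e} y[v]. This sum can reach f, so the proof gives 2fK³/ε iterations rather than 2K³/ε. The loss is real. On a single hyperedge with f vertices, each iteration adds less than ε/f to y(e), so more than (1−ε)f/ε iterations are needed.

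The result of [9] is unaffected for constant f. Theorem 1 shows that for large f no change of the dynamics can restore the stated bound. It does not exclude fast f(1+ε)-approximations that avoid computing an ε-maximal packing.

**Our Method, in a Nutshell.** The vertices of a hyperedge take turns delaying it. In its turn, a vertex appears crowded with hyperedges identical to ours. The crowd then turns out to be held back elsewhere, by vertices of K times larger degree, so it contributes load only 1/K.

Over k turns, each of the f vertices hosts about k/f crowds. Hence K=Θ(⌈k/f⌉) keeps all loads low, at the price of degree K^{Θ(k)}. This is the source of the formula L(Δ,f).

**Sources of the Ideas.** Our templates are relatives of the KMW cluster trees [8, 15]. We build them by a two-term recursion modeled on the unfold-and-mix step of Göös, Hirvonen and Suomela [11], which makes indistinguishability a short induction.

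A randomized algorithm can choose at random which vertex of a hyperedge to saturate, so low expected loads are not enough. We overcome this by placing the critical hyperedges at random. Khoury and Schild [12] similarly use a graph without large independent sets to find adjacent unmatched nodes.

### 1.4 Other related work

For ε=0 and f=2 the complexity is Θ(Δ) among deterministic algorithms whose running time is independent of n [1, 11]. Khoury and Schild [12] proved an Ω(min{log Δ, √log n}) bound for maximal matching. Balliu, d'Amore and Olivetti [2] extended it to maximal fractional matchings whose values are multiples of a fixed unit. These arguments work on regular graphs, where our problem is trivial. For maximal independent set, Ω(log n/log log n) rounds are now known to be necessary [13].

For the problem of Theorem 3, the KMW method gives Ω(log Δ/log log Δ) when δ is a small constant [3, 15], and the survival bound of [12] gives Ω(min{log(1/δ), log Δ}). When log(1/δ)=log Δ/log log Δ, both are Ω(log Δ/log log Δ). Theorem 3 shows that the answer there is Θ(log Δ/log log log Δ).

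## 2 Problem Definition and Model of Computation

### 2.1 Almost Maximal Packings

Let H=(V,E) have rank at most f and maximum degree at most Δ. Parallel hyperedges are allowed, since two elements may belong to the same sets. The *load* of v under y is y[v]=Σ_{e∋v} y(e).

► **Definition 4.** A *packing* is a function y≥0 on E with all loads at most 1. A vertex is *ε-tight* if its load is at least 1−ε. A hyperedge is *covered* if it contains an ε-tight vertex. The packing is *ε-maximal* if all hyperedges are covered.

### 2.2 The Network

The network is the bipartite incidence graph of H, and hyperedge e outputs y(e). Each node knows its side, its degree and the parameters n, f, Δ, ε. We add isolated vertices whenever an instance must have exactly n nodes.

In the LOCAL model, nodes have distinct identifiers, port numbers and unbounded messages. The output of a node after T rounds is determined by its ball of radius T+1, together with the identifiers, ports and random bits in that ball.

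In a symmetric algorithm, a node sends the same message to all its neighbors and receives the multiset of their messages.

### 2.3 Colors

Let c₀(x) be the side of node x. Let c_{t+1}(x) consist of c_t(x) and the multiset of the colors c_t of the neighbors of x. We use two standard facts.

- The output of a T-round symmetric algorithm at x is determined by c_{T+1}(x).
- If c_t(x)=c_t(x′) and the balls of radius t around x and x′ are trees, then these balls are isomorphic as rooted trees.

## 3 Description of the Construction

► **Definition 5.** A *template* is a finite bipartite tree of *vertex types* and *edge types*, with a positive integer multiplicity a(v,e) on each link. A hypergraph *realizes* the template if its nodes can be given types so that, for each link (v,e):

- every hyperedge of type e contains exactly one vertex of type v;
- every vertex of type v lies in exactly a(v,e) hyperedges of type e;

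and there are no other incidences.

To obtain a realization, choose numbers n_x of nodes of each type x such that n_e=a(v,e)·n_v for all links. This is possible because the template is a tree. Then, for each link, choose any a(v,e)-to-one map from the hyperedges of type e onto the vertices of type v.

Colors are defined on a template as on a network, where v counts e with multiplicity a(v,e) and e counts v once. In a realization, each node has the colors of its type.

### 3.1 The Templates

Fix f≥2, k≥1 and positive integers d₀<d₁<…<d_{k+1}. Put d_i=d₀ for i<0. We construct templates Q_{k+1}, Q_k, …, Q₀. Each has a *root* edge type r with neighbors v₁,…,v_f, whose subscripts are read modulo f. We maintain the invariant

$$a(v_i,r)=d_i\quad\text{in }Q_j,\text{ for } j-f<i\le j. \tag{1}$$

**Initialization.** Q_{k+1} and Q_k are the stars determined by (1).

**Step j**, for j=k,…,1. Take Q_j, with root r, and a disjoint copy of Q_{j+1}, with root r′.

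1. In the copy, delete the neighbor v′_j of r′, along with everything that it separates from r′.
2. Link r′ to the vertex type v_j of Q_j, with multiplicity d_j−d_{j−f}.
3. Lower a(v_j,r) from d_j to d_{j−f}.

The result is Q_{j−1}, with root r, and it satisfies (1). We write p_j for the type r′ attached in this step.

► **Observation 6.** The following statements hold.

1. Each edge type has f neighbors. The multiplicities at each vertex type sum to at most d_{k+1}.
2. Each Q_j has at most 2^k(f+1) types, all within distance k+2 of the root. Every link that leads away from the root out of an edge type has one of the d_i as its multiplicity.
3. In Q₀ we have a(v_i,r)=d₀. The other neighbors of v_i are the types p_j with 1≤j≤k and j≡i (mod f), and a(v_i,p_j)<d_j. Each p_j has a neighbor u_j with a(u_j,p_j)=d_{j+1}.

**Proof.** A step preserves the number of neighbors of each edge type and the total multiplicity at each remaining vertex type. Step j at most adds the sizes of the two templates. By induction, Q_j has depth at most k−j+2. A link leading away from the root out of an edge type is a link of a present or former root, so (1) gives its multiplicity.

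For the last item, take u_j=v′_{j+1}. It survives Step j because f≥2, and later steps do not alter it. ◀

## 4 Analysis

### 4.1 Indistinguishability and Loads

► **Claim 7.** *For 0≤j≤k and every i, the types v_i of Q_j and Q_{j+1} have the same color c_{2(k−j)}. Consequently, the roots of Q₀ and Q₁ have the same color c_{2k+1}.*

**Proof.** We use downward induction on j. The case j=k is trivial. Assume the claim for some j≥1 and put s=2(k−j). Then the roots r and r′ in Step j have the same color c_{s+1}.

We first show, by induction on t≤s+1, that every type of Q_{j−1} has the same color c_t as it had before the step. Only two types have their neighborhoods changed.

- At r′, the neighbor v′_j is replaced by v_j. These have the same color c_{t−1}, because t−1≤s.
- At v_j, some copies of r are replaced by copies of r′. These also have the same color c_{t−1}.

So all colors up to c_{s+1} are preserved.

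Now consider a neighbor v_i of r. The only possible change in its neighborhood replaces copies of r by copies of r′, and these agree in c_{s+1}. Hence v_i also keeps its color c_{s+2}, which is the claim for j−1. ◀

► **Claim 8.** *Let y be a packing of a realization of Q₀, and let Y be the average of y over the hyperedges of type r. The average load of the vertices of type v_i is at most*

$$d_0Y+\sum_{1\le j\le k,\ j\equiv i \ (\mathrm{mod}\ f)}\frac{d_j}{d_{j+1}}.$$

**Proof.** The average load on a type v is the sum, over its neighbors e, of a(v,e) times the average of y on type e. The vertices of type u_j partition the hyperedges of type p_j into groups of size d_{j+1}, each of total value at most 1. So the average of y on type p_j is at most 1/d_{j+1}. Now apply Observation 6(3). ◀

### 4.2 Random Realizations

For the rest of Section 4, fix ε∈(0,1) and set

$$K=\left\lceil\frac{32}{1-\varepsilon}\right\rceil\left\lceil\frac kf\right\rceil,\qquad d_i=32^fK^i\quad(0\le i\le k+1),\qquad D=d_{k+1}.$$

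We call the hyperedges of type r *roots*. A node is *good* if its ball of radius 2k+2 is a tree.

► **Claim 9.** *There are realizations H₀ of Q₀ and H₁ of Q₁, each with at most D^{6k+17} nodes, with the following properties.*

1. *Some vertex of type v₁ in H₁ is good.*
2. *All but a 1/D fraction of the roots of H₀ are good.*
3. *Let A_i contain at least half of the vertices of type v_i in H₀, for each i. Then at least a 2^{−f−1} fraction of the roots have all their vertices in A₁∪…∪A_f.*

**Proof.** In both templates take M=D^{5k+14} roots. Every d_i divides D. By Observation 6(2), all the numbers n_x are therefore integers between D^{4k+12} and D^{6k+16}. There are at most 2^k(f+1)≤D types, which gives the size bound. Choose the maps for all links independently and uniformly at random.

*Goodness.* The map for a link (v,e) can be generated as a uniform perfect matching between the hyperedges of type e and the *slots* of the vertices of type v, with a(v,e) slots per vertex.

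Explore the ball of radius 2k+2 around a fixed node, revealing one incidence at a time. All degrees are at most D, so we reveal at most B=D^{2k+4} incidences and discover at most B nodes. The far end of each new incidence is uniform among at least D^{4k+12}−B free positions. At most BD of those belong to discovered nodes. Hence the node fails to be good with probability at most

$$\frac{B^2D}{D^{4k+12}-B}\le 2D^{-3}.$$

This proves Property 1. By Markov's inequality, Property 2 holds with probability at least 1/2.

*Property 3.* Each type v_i of H₀ has N=M/d₀ vertices, and N is even. It suffices to consider sets A_i of size exactly N/2. Fix such sets, and let S_i be the set of roots that meet A_i. The S_i are independent uniform subsets of size M/2.

We can generate the S_i by putting each root in each S_i independently with probability 1/2, and then conditioning on |S_i|=M/2 for all i. The conditioning event has probability at least (M+1)^{−f}. Before conditioning, |⋂S_i| is binomial with mean 2^{−f}M=16^fN. The Chernoff bound gives

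$$\Pr\Big[\,\big|\textstyle\bigcap_i S_i\big|<2^{-f-1}M\Big]\le (M+1)^f\exp(-16^fN/8).$$

There are at most 2^{fN} choices of the sets A_i, and ln(M+1)≤4fN. So Property 3 fails with probability at most

$$\exp\big(N(f+4f^2-16^f/8)\big)\le e^{-14}.$$

Thus Properties 2 and 3 hold together for some choice of H₀. ◀

### 4.3 Many Roots Remain Uncovered

► **Lemma 10.** *Let n≥D^{6k+17}. Consider a randomized LOCAL algorithm that runs for at most 2k rounds and always outputs a packing on n-node networks of rank at most f and degree at most D. For some choice of identifiers and ports in H₀, with probability at least 3/4 it leaves at least a 2^{−f−1} fraction of the roots uncovered.*

**Proof.** Pad H₀ and H₁ to n nodes. Assign the identifiers 1,…,n and the ports uniformly at random.

Let u be a good vertex of type v₁ in H₁. By (1), it lies in d₁ roots. The balls of radius 2k+1 around these roots are trees, and so are those around the good roots of H₀. By Claim 7, all these trees are isomorphic. Hence all these roots have the same expected output μ. Feasibility at u gives μ≤1/d₁.

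Every output is at most 1. By Claim 9(2), the average Y of the outputs on the roots of H₀ satisfies

$$\mathbb E[d_0Y]\le d_0\left(\frac1{d_1}+\frac1D\right)\le\frac2K\le\frac{1-\varepsilon}{16}.$$

By Markov's inequality, d₀Y≤(1−ε)/4 with probability at least 3/4. In that event, Claim 8 bounds the average load on *every* type v_i by

$$\frac{1-\varepsilon}{4}+\frac{\lceil k/f\rceil}{K}<\frac{1-\varepsilon}{2}.$$

So at least half of the vertices of each type v_i are not ε-tight. Claim 9(3), applied to these vertices, gives the required fraction of uncovered roots. Finally, some fixed choice of identifiers and ports has conditional probability at least 3/4. ◀

## 5 Matching Algorithms

The upper bounds come from earlier work. We include short proofs for the parameter ranges that we need.

► **Claim 11.** *For every integer K≥2, symmetric algorithms compute an ε-maximal packing in O(ε⁻¹ log Δ) rounds and in O(log_K Δ+fK/ε) rounds.*

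**Proof.** The folklore algorithm starts with y(e)=1/Δ. It repeatedly divides y(e) by 1−ε for every uncovered e. Only loads below 1−ε grow, so y remains a packing. An uncovered hyperedge has y(e)<1, which gives the first bound.

The second algorithm is a simplification of [7]. Start with y(e)=0 and x(e)=ε/Δ. In each iteration, every uncovered e first adds x(e) to y(e). Then call a vertex *heavy* if the sum of x over its still uncovered hyperedges exceeds ε/K. Every uncovered hyperedge without a heavy vertex multiplies x(e) by K.

The sum of x over the uncovered hyperedges of a vertex never exceeds ε, so y remains a packing. For the same reason, x(e) is multiplied at most log_K Δ times. A heavy vertex gains load more than ε/K in the next iteration, so it is heavy at most K/ε times. Thus every hyperedge is covered within log_K Δ+fK/ε+1 iterations. ◀

For constant ε, both algorithms can be implemented with messages of O(log Δ) bits. In the first, a hyperedge sends the number of times that its value has grown.

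► **Claim 12 ([4, 10]).** *For every K≥4, there is an O(log_K Δ+K² log(1/δ))-round algorithm that always outputs an independent set and leaves each node undominated with probability at most δ≤1/2.*

**Proof.** We recall the argument, since [4] fixes a particular K. Each remaining node v has a probability p(v), initially 1/K. Let d(v) be the sum of p over its remaining neighbors. Call v *low* if d(v)<2 and *high* otherwise.

In each iteration, v is marked with probability p(v). A marked node with no marked neighbor joins the set, and is removed with its neighbors. High nodes divide p by K, and low nodes replace p by min{Kp,1/K}.

An iteration is *golden* for v if v is low with p(v)=1/K, or if the low neighbors of v have total probability at least K⁻². A low node has no marked neighbor with probability at least 1/16. Revealing the marks of the low neighbors one at a time shows that a golden iteration removes v with probability at least 1/(32K²).

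Suppose that v survives T iterations, of which g are golden. Put φ=log_K max{1,d(v)}, which is initially at most log_K Δ. A golden iteration raises φ by at most 1. In any other iteration the new value of d(v) is at most (d(v)+1)/K, so φ drops by at least min{φ,1/2}.

Therefore v is high in h≤2log_K Δ+3g+1 non-golden iterations. Each non-golden iteration in which v is low multiplies p(v) by K, so there are at most h+g of those. Hence T≤4log_K Δ+8g+2. Surviving g golden iterations has probability at most exp(−g/(32K²)), and the claim follows. ◀

## 6 Proofs of the Main Results

### 6.1 Proof of Theorem 1

*Upper bound.* If f>log Δ, use the first algorithm of Claim 11. Otherwise put λ=(log Δ)/f≥1 and use the second, with K=⌈√(2+λ)⌉. Then both log_K Δ and fK=O(log Δ/√λ) are O(L(Δ,f)).

*Lower bound.* Let k=⌊c·L(Δ,f)⌋, where c≤1/4 is a small constant depending on ε. For large Δ we have k≥2. Apply Section 4 with rank f′=min{f,k}. Since ⌈k/f′⌉=⌈k/f⌉≤2+(log Δ)/f,

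$$\log D\le 5k+(k+1)\left(\log\left\lceil\frac{32}{1-\varepsilon}\right\rceil+\log\Big(2+\frac{\log\Delta}{f}\Big)\right)\le\frac12\log\Delta \tag{2}$$

when c is small enough. For large Δ we also have D^{6k+17}≤Δ^{3k+9}≤Δ^{log Δ}≤n.

Suppose that an algorithm runs in at most 2k−2 rounds. Replace its negative outputs by 0. Then, in two more rounds, reset to 0 every hyperedge that contains a vertex of load above 1. The new algorithm always outputs a packing, and correct outputs are unchanged. By Lemma 10 it fails with probability at least 3/4 on some instance. So the original algorithm does too. ◀

### 6.2 Proof of Theorem 2

Set d₀=1, d₁=⌈1/ε⌉ and d_{j+1}=⌈(1+6ε)d_j⌉ for j≥1. Since ε≤1/8, for all j≥1 we have

$$\frac1{d_1}+\frac{d_j}{d_{j+1}}\le\varepsilon+\frac1{1+6\varepsilon}<1-2\varepsilon. \tag{3}$$

Also d_{j+1}≤(1+7ε)d_j, and summing a geometric series gives

$$\sum_{i=1}^{k+1}d_i\le\varepsilon^{-2}e^{7\varepsilon k}. \tag{4}$$

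For m≥ε⁻⁴ and k≤(ln m)/(14ε), the right side of (4) is at most m.

**Part (a).** Let k=min{f,⌊(ln Δ)/(14ε)⌋}≥2, and build the templates with rank k. By (4), their realizations have degree at most Δ.

Suppose that a symmetric algorithm runs in at most 2k rounds. By Claim 7, all roots in realizations of Q₀ and Q₁ output the same value Y. Feasibility at type v₁ of Q₁ gives Y≤1/d₁.

In Q₀, all vertices of one type have the same load, and the sum in Claim 8 has a single term. By (3), no root is covered.

**Part (b).** Let m=min{f,Δ} and k=⌊(ln m)/(14ε)⌋. We repeat the recursion with port numbers, and then remove the identifiers as in [11, 16].

*Templates with ports.* We use finite bipartite multigraphs of vertex nodes and edge nodes, whose links carry a port number at each end. The *view* of depth 0 of a node is its side. Its view of depth t+1 lists, for each of its ports, the port at the other end and the depth-t view of the node there.

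A *loop of index i* at an edge node is a vertex joined only to that node, by d_i parallel links. Link p∈ℤ_{d_i} has port p at the vertex and port (i,p) at the edge node. The ports (i,p) are numbered lexicographically.

For j∈{k,k+1}, let P_j consist of a root with loops of indices 1,…,j. For j=k,…,1, build P_{j−1} as follows.

1. Take P_j, with root e₀, and d_j−1 copies of P_{j+1}, with roots e_q for q∈ℤ_{d_j}∖{0}.
2. Delete the loops of index j at all these roots, and add vertices w_z for z∈ℤ_{d_j}.
3. For all p and q, join port (j,p) of e_q to port p of w_{p+q}.

The root of P_{j−1} is e₀. It retains its loops of indices 1,…,j−1. By (4), all degrees are at most m.

The roots of P_j and P_{j+1} have equal views of depth s=2(k−j). This is trivial for j=k. If it holds for j, then the deleted loops have equal views of depth s+1. Induction on t≤s+1 shows that every old node keeps its depth-t view, and that every w_z has the depth-t view of a deleted loop. So e₀ keeps its view of depth s+2, which is the statement for j−1. In particular, the roots of P₀ and P₁ have equal views of depth 2k.

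*Removing identifiers.* Suppose that a deterministic algorithm runs in at most 2k−1 rounds. Round its outputs down to multiples of ε/Δ. It then computes a 2ε-maximal packing and has finitely many possible outputs.

We apply Ramsey's theorem as in [16]. For n large enough, there is a set I of identifiers, of any prescribed size, with the following property. On trees of radius 2k with ports, degrees at most m and identifiers from I, the output depends on the identifiers only through their relative order.

Consider the universal covers of P₀ and P₁. These are trees with ports. Label each link by its pair of ports and orient it toward its vertex. Each tree then embeds in the Cayley graph of the free group on the labels. A free group has a left-invariant linear order. Under this order, nodes with equal views of depth 2k have order-isomorphic balls of radius 2k. Using this order in place of identifiers, the algorithm gives each hyperedge a value that depends only on its view of depth 2k.

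These values form a 2ε-maximal packing of each tree. To check the conditions at a hyperedge and its vertices, cut out its ball of radius 2k+3, assign identifiers from I in order, and pad to n nodes. This is a legal instance, and the relevant outputs are unchanged.

*The contradiction.* All lifts of an edge node have the same value. So an edge node with a loop of index i has value at most 1/d_i. This bounds the root of P₁ by 1/d₁, and hence also the root of P₀.

Each vertex of the root of P₀ is some w_z, added in some step j. Its other d_j−1 hyperedges have loops of index j+1. By (3), its load is less than 1−2ε. Thus the root contains no 2ε-tight vertex, a contradiction. ◀

### 6.3 Proof of Theorem 3

*Upper bound.* Put λ=log Δ/log(1/δ)≥1 and apply Claim 12 with K=max{4,λ^{1/3}}. Then K² log(1/δ)=O(log Δ/λ^{1/3}), so both terms are O(log Δ/log(2+λ)).

*Lower bound.* Let ε=1/2 and f=⌊log(1/δ)⌋−3≥2. Choose k, f′ and D as in Section 6.1.

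Given a network of rank at most f′ and degree at most D, form a graph on its n nodes in which two hyperedges are adjacent if they intersect. The vertex nodes are isolated. By (2), this graph has maximum degree at most f′D≤D²≤Δ. A T-round algorithm on it can be simulated in 2T+2 rounds of the network.

The indicator of an independent set, restricted to the hyperedges, is a packing. A hyperedge is covered by this packing exactly when it is dominated. If T≤k−1, Lemma 10 gives an instance in which the expected fraction of undominated roots is at least

$$\tfrac34\cdot2^{-f'-1}>2^{-f-3}\ge\delta .$$

Some root is then undominated with probability greater than δ. Hence T≥k=Ω(L(Δ,log(1/δ))). ◀

## 7 Discussion

For constant ε, the locality of the primal-dual schema is now known for every frequency. The saving of a factor log log Δ comes from the fact that an element of small frequency has few sets that can take turns delaying it. The saving shrinks as f grows and disappears at f=Θ(log Δ).

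Two questions about small ε remain open. First, we do not know whether the factor log(1/ε) in the bound O(log_K Δ+fK log(1/ε)) of [7] must multiply fK. Second, Theorem 2(b) needs polynomially large frequency to match the folklore algorithm, whereas Theorem 2(a) needs only f≥ε⁻¹ log Δ. It would be interesting to know whether identifiers help between these two thresholds.

## References

1. M. Åstrand and J. Suomela. Fast distributed approximation algorithms for vertex cover and set cover in anonymous networks. SPAA 2010.
2. A. Balliu, F. d'Amore and D. Olivetti. Distributed lower bounds via automatic self-reduction. arXiv:2609.34753, 2026.
3. A. Balliu, M. Ghaffari, F. Kuhn and D. Olivetti. Node and edge averaged complexities of local graph problems. PODC 2022.
4. R. Bar-Yehuda, K. Censor-Hillel, M. Ghaffari and G. Schwartzman. Distributed approximation of maximum independent set and maximum matching. PODC 2017.
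5. R. Bar-Yehuda, K. Censor-Hillel and G. Schwartzman. A distributed (2+ε)-approximation for vertex cover in O(log Δ/ε log log Δ) rounds. J. ACM 64(3), 2017.
6. R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. J. Algorithms 2(2), 1981.
7. R. Ben-Basat, G. Even, K. Kawarabayashi and G. Schwartzman. Optimal distributed covering algorithms. DISC 2019.
8. C. Coupette and C. Lenzen. A breezing proof of the KMW bound. SOSA 2021.
9. G. Even, M. Ghaffari and M. Medina. Distributed set cover approximation: primal-dual with optimal locality. DISC 2018.
10. M. Ghaffari. An improved distributed algorithm for maximal independent set. SODA 2016.
11. M. Göös, J. Hirvonen and J. Suomela. Linear-in-Δ lower bounds in the LOCAL model. PODC 2014.
12. S. Khoury and A. Schild. Round elimination via self-reduction: closing gaps for distributed maximal matching. arXiv:2505.15654, 2025.
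13. S. Khoury and A. Schild. No truly sublogarithmic-round algorithm for distributed MIS in the LOCAL model. arXiv:2610.18215, 2026.
14. S. Khuller, U. Vishkin and N. Young. A primal-dual parallel approximation technique applied to weighted set and vertex covers. J. Algorithms 17(2), 1994.
15. F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. J. ACM 63(2), 2016.
16. M. Naor and L. Stockmeyer. What can be computed locally? SIAM J. Comput. 24(6), 1995.
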